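# Exact Simultaneous Damping, a Worst-Case Two-Thirds Law for Alternating Logit Best Response, and Annealed Acceleration in Entropic Zero-Sum Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In damped logit best response, each player of a zero-sum matrix game moves a fraction $\eta$ of the way toward an entropy-regularized best response. Let $\tau_1,\tau_2$ be the temperatures, and let $\kappa\ge1$ bound the cross-ratio coupling $\Delta_{\rm cr}(A)^2/(16\tau_1\tau_2)$. Eriksson proved that simultaneous updates contract the regularized duality gap by the factor $1-1/(4\kappa)$, and asked whether alternating updates reach $1-c/\sqrt\kappa$ without lookahead. We show that, for constant damping and in the worst case over games and temperature pairs, the best factor is $1-\Theta(\kappa^{-2/3})$.

First, for simultaneous updates with a common damping factor, the optimal one-step factor is exactly $\kappa/(1+\kappa)$.

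Second, alternating updates with $\eta=c\kappa^{-2/3}$ halve the gap every $O(\kappa^{2/3})$ rounds. This holds for every game, prior, temperature pair and starting point, with absolute constants.

Third, the exponent $2/3$ is optimal. For each temperature ratio at least $\kappa^{1/3}$, there is one $3\times3$ game on which no pair of constant damping factors guarantees a rate better than $1-162\kappa^{-2/3}$. For ratios $o(\kappa^{1/3})$ we prove a faster rate, which we do not claim is sharp.

Fourth, given a bound $B$ on the initial gap, a predetermined damping schedule reaches gap $\varepsilon$ in $O(\kappa^{2/3}+\sqrt\kappa\log(B/\varepsilon))$ alternating rounds, again without lookahead.

**Keywords:** zero-sum matrix games, quantal-response equilibrium, damped best response, alternating updates, modified energy, limit cycles.

## 1 Introduction

Fix $A\in\mathbb R^{m\times n}$, strictly positive priors $p\in\Delta_m$ and $q\in\Delta_n$, and temperatures $\tau_1,\tau_2>0$. Write $D$ for Kullback–Leibler divergence. The minimizing player chooses $x\in\Delta_m$, the maximizing player chooses $y\in\Delta_n$, and the payoff is
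$$\mathcal L(x,y)=x^\top Ay+\tau_1D(x\|p)-\tau_2D(y\|q).$$
The logit best responses are $T_1(y)_i\propto p_ie^{-(Ay)_i/\tau_1}$ and $T_2(x)_j\propto q_je^{(A^\top x)_j/\tau_2}$. The gap
$$\mathrm{Gap}_\tau(x,y)=\max_{y'}\mathcal L(x,y')-\min_{x'}\mathcal L(x',y)$$
vanishes only at the quantal-response equilibrium. Following [1], set
$$\Delta_{\rm cr}(A)=\max_{i,i',j,j'}|A_{ij}-A_{i'j}-A_{ij'}+A_{i'j'}|,$$
and call $\Delta_{\rm cr}(A)^2/(16\tau_1\tau_2)$ the *coupling*. Throughout, $\kappa>0$ is an upper bound on the coupling. We also write $\tau_-=\min(\tau_1,\tau_2)$, $\tau_+=\max(\tau_1,\tau_2)$ and $R=\tau_+/\tau_-$.

We study the simultaneous iteration
$$x_{k+1}=(1-\eta)x_k+\eta T_1(y_k),\qquad y_{k+1}=(1-\eta)y_k+\eta T_2(x_k),\tag{1}$$
and the alternating iteration
$$x_{k+1}=(1-a)x_k+aT_1(y_k),\qquad y_{k+1}=(1-b)y_k+bT_2(x_{k+1}),\tag{2}$$
with $\eta,a,b\in(0,1]$. In both cases $G_k:=\mathrm{Gap}_\tau(x_k,y_k)$.

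For (1) and $\kappa>\frac12$, Eriksson [1, Theorem 5.1(c)] obtains the factor $1-1/(4\kappa)$ at every temperature pair. Zhao and Zhu [2] had proved the same factor with a norm-based condition number. Methods with an extragradient or extrapolation step need only order $\sqrt\kappa$ rounds per halving [3, 4].

Without such a step, less is known. For unregularized games, modified energies give regret bounds for alternating mirror descent [5, 6], now logarithmic in the horizon [7]. Those results control averaged strategies. When one response map is linear, (2) becomes a heavy-ball recursion. Cycles prevent that method from accelerating on general smooth strongly convex functions [8]. For Euclidean objectives with Lipschitz Hessian, [9] obtains an $O(\kappa^{3/4})$ halving time when the smoothness constants and a bound on the initial error are held fixed.

This leaves three questions, the second of which is the second open direction of [1].

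1. **Simultaneous updates.** What is the best factor for (1)?
2. **Alternating updates.** Does (2) reach $1-c/\sqrt\kappa$ in all games? If not, what is the right exponent?
3. **Variable damping.** Can a schedule recover the accelerated rate?

### Summary of Main Results

- **Theorem 2.2 (Exact Simultaneous Factor).** The optimal one-step factor for (1) is $\kappa/(1+\kappa)$. This is a short refinement of [1, 2] and serves as a baseline.
- **Theorem 3.2 (Two-Thirds Rate and Annealing).** For $\kappa\ge1$ and $a=b=\eta\le c\kappa^{-2/3}$, iteration (2) satisfies $G_k\le3\cdot2^{-\eta k/5}G_0$. If $G_0\le B$, a schedule depending on $\kappa$ and $B/\tau_-$ reaches gap $\varepsilon$ in $O(\kappa^{2/3}+\sqrt\kappa\log(B/\varepsilon))$ rounds.
- **Theorem 4.1 (Cycles and Optimality).** For $R\ge\kappa^{1/3}$, no constant pair $(a,b)$ improves the exponent $2/3$. So with constant damping and arbitrary temperatures, the answer to Question 2 is negative.

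The energy corrections in Lemma 3.1 are the first two terms of the classical modified Hamiltonian [10], also used in [5–7]. The additional ingredient is a virial-type exchange identity, which bounds the accumulated discretization error in terms of the *smaller* temperature. The lower bound follows the "slow or cycling" strategy of [8], with a square-wave construction in the spirit of relay control [11].

## 2 Basic Estimates and the Exact Simultaneous Factor

For a vector $z$ with zero sum, let $|z|=\frac12\|z\|_1$. For any vector $w$, let $\operatorname{osc}w=\max_iw_i-\min_iw_i$. Put $f(x)=\tau_1D(x\|p)$, $g(y)=\tau_2D(y\|q)$, and
$$\psi_1(y)=\tau_1\log\sum_ip_ie^{-(Ay)_i/\tau_1},\qquad \psi_2(x)=\tau_2\log\sum_jq_je^{(A^\top x)_j/\tau_2}.$$
Let $S(v)=e^v/\sum_je^{v_j}$ be the softmax map, and let $C_t=\operatorname{diag}(t)-tt^\top$. All constants in $O(\cdot)$ are absolute.

**Lemma 2.1 (Standard Estimates).**

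(a) *For zero-sum $z,z'$ and any $w$,*
$$|\langle z,w\rangle|\le|z|\operatorname{osc}w,\qquad \operatorname{osc}(A^\top z)\le\Delta_{\rm cr}(A)|z|,\qquad \operatorname{osc}(Az')\le\Delta_{\rm cr}(A)|z'|.$$

(b) *With $s=T_1(y)$ and $t=T_2(x)$,*
$$\begin{aligned}\mathrm{Gap}_\tau(x,y)&=(f+\psi_2)(x)+(g+\psi_1)(y)\\&=\tau_1D(x\|s)+\tau_2D(y\|t)\ \ge\ 2\tau_1|s-x|^2+2\tau_2|t-y|^2,\end{aligned}\tag{3}$$
$$\begin{aligned}f(s)-f(x)&=-\tau_1D(x\|s)-(s-x)^\top Ay,\\ g(t)-g(y)&=-\tau_2D(y\|t)+x^\top A(t-y).\end{aligned}\tag{4}$$

(c) *We have $S'(v)=C_{S(v)}$ and $|S(v+w)-S(v)|\le\frac14\operatorname{osc}w$. For $j\le3$,*
$$|S^{(j)}(v)[w_1,\dots,w_j]|=O\Big(\prod_i\operatorname{osc}w_i\Big).$$
*For a probability vector $t$, the function $\lambda(r)=\log\sum_jt_je^{rw_j}$ satisfies*
$$0\le\lambda''\le\tfrac14(\operatorname{osc}w)^2,\qquad|\lambda^{(5)}|\le11(\operatorname{osc}w)^3\lambda''.$$

*Proof.* **(a)** Subtracting the midrange of $w$ gives the first bound. Apply it to a difference of two columns, or of two rows, of $A$ to obtain the others.

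**(b)** The formulas for $T_1$ and $T_2$ give
$$f(x)+x^\top Ay+\psi_1(y)=\tau_1D(x\|s),\qquad g(y)-x^\top Ay+\psi_2(x)=\tau_2D(y\|t).$$
These imply (4) and the equalities in (3), which are also in [1]. The inequality is Pinsker's.

**(c)** We have $|z|=\max_{w_0\in[0,1]^n}\langle z,w_0\rangle$. The quantity $\langle w_0,S^{(j)}(v)[w_1,\dots,w_j]\rangle$ is the joint cumulant of $w_0,\dots,w_j$ under $S(v)$. It is a fixed polynomial in central moments, and each centered variable is bounded by its oscillation. For $j=1$, use Cauchy–Schwarz and $\operatorname{Var}w\le\frac14(\operatorname{osc}w)^2$.

Finally, let $\mu_j$ be the central moments of $w$ under $S(\log t+rw)$. Then $\lambda''=\mu_2$ and $\lambda^{(5)}=\mu_5-10\mu_3\mu_2$, with $|\mu_5|\le(\operatorname{osc}w)^3\mu_2$ and $|\mu_3|\le(\operatorname{osc}w)^3$. ∎

Our examples use *matching pennies*, $A=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, with uniform priors and $\tau_1\tau_2=1/\kappa$. Its coupling is exactly $\kappa$. In the coordinates $\xi=x_1-x_2$ and $\zeta=y_1-y_2$, the two responses are $-\tanh(\zeta/\tau_1)$ and $\tanh(\xi/\tau_2)$.

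**Theorem 2.2 (Exact Simultaneous Factor).**

(a) ***Contraction.*** *Iteration (1) satisfies*
$$G_{k+1}\le\max\{1-\eta,\ (1-\eta)^2+\kappa\eta^2\}\,G_k.$$
*It converges globally for $\eta<2/(1+\kappa)$. At $\eta=1/(1+\kappa)$ the factor is $\kappa/(1+\kappa)$.*

(b) ***Sharpness.*** *On matching pennies, no $\eta$ gives a uniform one-step factor below $\kappa/(1+\kappa)$. The equilibrium is repelling for $\eta>2/(1+\kappa)$.*

*Proof.* **(a)** Write $(x,y)=(x_k,y_k)$, $s=T_1(y)$, $t=T_2(x)$, $d=s-x$ and $d'=t-y$. By Pinsker's inequality,
$$\begin{aligned}(1-\eta)f(x)+\eta f(s)-f(x_{k+1})&=\tau_1\big[(1-\eta)D(x\|x_{k+1})+\eta D(s\|x_{k+1})\big]\\&\ge2\tau_1\eta(1-\eta)|d|^2.\end{aligned}$$
By Lemma 2.1(a,c),
$$\psi_2(x_{k+1})\le\psi_2(x)+\eta\,d^\top At+2\tau_1\kappa\eta^2|d|^2.$$
Add the corresponding bounds for $y$ and use (4). The bilinear terms cancel, leaving
$$G_{k+1}\le(1-\eta)G_k+\big(\kappa\eta^2-\eta(1-\eta)\big)\big(2\tau_1|d|^2+2\tau_2|d'|^2\big).$$
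The last factor lies in $[0,G_k]$ by (3), which proves the claim.

**(b)** Put $z=\sqrt{\tau_1}\,\xi+i\sqrt{\tau_2}\,\zeta$. Near equilibrium, the gap is asymptotic to $\frac12(1+\kappa)z\bar z$. The linearization of (1) multiplies $z$ by $1-\eta+i\eta\sqrt\kappa$. The squared modulus of this number is at least $\kappa/(1+\kappa)$, and it exceeds $1$ when $\eta>2/(1+\kappa)$. ∎

## 3 Energy Exchange, the Two-Thirds Rate, and Annealing

In this section $\kappa\ge1$, and we run (2) with $a=b=\eta$. Write
$$h=\eta\sqrt\kappa,\qquad s_k=T_1(y_k),\qquad t_k=T_2(x_k).$$

**Lemma 3.1 (Two-Regime Energy Estimate).** *There is an absolute constant $C_0$ with the following property. Suppose $h\le1$, and let $M>0$ satisfy*
$$\tau_1|s_k-x_k|^2\le M,\qquad\tau_2|t_k-y_k|^2\le M\qquad(0\le k<N).$$
*Then, with $\omega=h\sqrt{M/\tau_-}$,*
$$G_N+\eta\sum_{k<N}G_k\le G_0+C_0M\Big[h+N\eta h+Nh^4\min\{\omega,\omega^{-2}\}\Big].\tag{5}$$

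The parameter $\omega$ controls how far the logits move in one round. When $\omega$ is small, the leading errors cancel. When $\omega$ is large, the errors are small compared with $M$ on average.

*Proof.* **Step 1: notation and sizes.** Define
$$d^x_k=s_k-x_k,\qquad d^y_k=t_{k+1}-y_k,\qquad\dot s_k=s_{k+1}-s_k,\qquad\dot t_k=t_{k+1}-t_k,$$
$$\delta^x_k=\eta A^\top d^x_k/\tau_2,\qquad\delta^y_k=-\eta Ad^y_k/\tau_1.$$
Then $t_{k+1}=S(\log t_k+\delta^x_k)$ and $s_{k+1}=S(\log s_k+\delta^y_k)$.

Put $\omega_i=h\sqrt{M/\tau_i}$, so that $\omega_i\le\omega$ and $\tau_i\omega_i^2=h^2M$. Note that $\eta\le h$ and $\eta\Delta_{\rm cr}(A)\le4h\sqrt{\tau_1\tau_2}$. For $k<N$, Lemma 2.1 gives
$$\begin{aligned}|\dot t_k|&\le\tfrac14\operatorname{osc}\delta^x_k\le h\sqrt{\tau_1/\tau_2}\,|d^x_k|\le\omega_2,\\|\dot s_k|&\le\tfrac14\operatorname{osc}\delta^y_k\le h\sqrt{\tau_2/\tau_1}\,|d^y_k|\le2\omega_1.\end{aligned}\tag{6}$$
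The second line uses $|d^y_k|\le|t_k-y_k|+|\dot t_k|\le2\sqrt{M/\tau_2}$. We also always have $|d_k^x|,|d_k^y|\le1$.

Next define
$$Q^x_k=\tau_2\langle\dot t_k,\delta^x_k\rangle,\qquad Q^y_k=\tau_1\langle\dot s_k,\delta^y_k\rangle,\qquad\Phi_k=\eta(d^x_k)^\top A(t_k-y_k).$$
By monotonicity of $S$ and (6), for $k<N$,
$$0\le Q^x_k\le4h^2\tau_1|d^x_k|^2,\qquad0\le Q^y_k\le4h^2\tau_2|d^y_k|^2,\qquad|\Phi_k|\le4hM.\tag{7}$$
In particular $Q^x_k,Q^y_k=O(h^2M)$. We abbreviate $\Gamma=hM(1+N\eta)$.

**Step 2: the exchange identity.** The iteration gives
$$d^x_{k+1}=(1-\eta)d^x_k+\dot s_k,\qquad t_{k+1}-y_{k+1}=(1-\eta)d^y_k.$$
The definitions give
$$\eta(d^x_k)^\top Ad^y_k=\Phi_k+Q^x_k,\qquad\eta\,\dot s_k^\top Ad^y_k=-Q^y_k.$$
Hence
$$\Phi_{k+1}=(1-\eta)^2(\Phi_k+Q^x_k)-(1-\eta)Q^y_k.$$
It follows that $\Phi_N=O(hM)$ and $Q^x_k-Q^y_k=\Phi_{k+1}-\Phi_k+O(\eta hM)$. Summing,
$$\sum_{k<N}(Q^x_k-Q^y_k)=O(\Gamma).\tag{8}$$
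By (7), at least one of $\sum Q^x_k$ and $\sum Q^y_k$ is at most $4Nh^2\tau_-$. By (8), the other exceeds it by at most $O(\Gamma)$. Since $h^2\tau_-=h^4M\omega^{-2}$,
$$\sum_{k<N}(Q^x_k+Q^y_k)\le8Nh^4M\omega^{-2}+O(\Gamma).\tag{9}$$

**Step 3: gap balance.** Let $\lambda_k(r)=\log\sum_jt_{k,j}e^{r\delta^x_{k,j}}$. Then
$$\psi_2(x_{k+1})-\psi_2(x_k)=\tau_2\lambda_k(1),\qquad\tau_2\lambda_k'(0)=\eta(d^x_k)^\top At_k,\qquad Q^x_k=\tau_2\int_0^1\lambda_k''.$$
Define the trapezoid-rule error
$$Z^x_k=\tau_2\Big[\int_0^1\lambda_k'-\tfrac12\big(\lambda_k'(0)+\lambda_k'(1)\big)\Big].$$
Define $Z^y_k$ in the same way from $\tau_1$, $s_k$ and $\delta^y_k$.

Use convexity of $f$ and $g$, the identities (4), and $s_k-x_{k+1}=(1-\eta)d^x_k$. We obtain
$$\begin{aligned}(f+\psi_2)(x_{k+1})-(f+\psi_2)(x_k)&\le-\eta\tau_1D(x_k\|s_k)+\Phi_k+\tfrac12Q^x_k+Z^x_k,\\(g+\psi_1)(y_{k+1})-(g+\psi_1)(y_k)&\le-\eta\tau_2D(y_k\|t_{k+1})-(1-\eta)(\Phi_k+Q^x_k)+\tfrac12Q^y_k+Z^y_k.\end{aligned}$$
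Convexity of $\psi_2$ also gives
$$\tau_2D(y_k\|t_{k+1})-\tau_2D(y_k\|t_k)=\psi_2(x_{k+1})-\psi_2(x_k)-\eta(d^x_k)^\top Ay_k\ge\Phi_k.$$
Combining these three inequalities with (3),
$$G_{k+1}-G_k\le-\eta G_k-\tfrac12(Q^x_k-Q^y_k)+\eta Q^x_k+Z^x_k+Z^y_k.$$
Sum over $k$ and apply (8):
$$G_N+\eta\sum_{k<N}G_k\le G_0+\sum_{k<N}(Z^x_k+Z^y_k)+O(\Gamma).\tag{10}$$

**Step 4: the case $\omega\ge1$.** Since $\lambda_k'$ is nondecreasing, $|Z^x_k|\le\frac12Q^x_k$. Likewise $|Z^y_k|\le\frac12Q^y_k$. Now (9) and (10) give (5).

**Step 5: the case $\omega<1$.** The Euler–Maclaurin formula reads
$$Z^x_k=-\frac{\tau_2}{12}\big[\lambda_k''(1)-\lambda_k''(0)\big]+\frac{\tau_2}{24}\int_0^1r^2(1-r)^2\lambda_k^{(5)}(r)\,dr.$$
By Lemma 2.1(c) and (6), the last term is $O(\omega^3Q^x_k)$. The same holds for $Z^y_k$, with $Q^y_k$. By (9), these remainders total $O(Nh^4M\omega+\Gamma)$.

We have $\lambda_k''(0)=\operatorname{Var}_{t_k}\delta^x_k$ and $\lambda_k''(1)=\operatorname{Var}_{t_{k+1}}\delta^x_k$. Regroup the variances by their underlying distribution. The boundary terms are $O(h^2M)$, so
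$$\sum_{k<N}(Z^x_k+Z^y_k)=\frac1{12}\sum_{k=1}^{N-1}(I^x_k+I^y_k)+O(Nh^4M\omega+\Gamma),\tag{11}$$
where
$$I^x_k=\tau_2\big\langle\delta^x_k-\delta^x_{k-1},\,C_{t_k}(\delta^x_k+\delta^x_{k-1})\big\rangle,\qquad I^y_k=\tau_1\big\langle\delta^y_k-\delta^y_{k-1},\,C_{s_k}(\delta^y_k+\delta^y_{k-1})\big\rangle.$$

From $d^x_k-d^x_{k-1}=\dot s_{k-1}-\eta d^x_{k-1}$ and $d^y_k-d^y_{k-1}=\dot t_k-\eta d^y_{k-1}$, we get
$$\begin{aligned}\delta^x_k-\delta^x_{k-1}&=\beta^x_k-\eta\delta^x_{k-1},&\beta^x_k&:=\eta A^\top\dot s_{k-1}/\tau_2,\\\delta^y_k-\delta^y_{k-1}&=\beta^y_k-\eta\delta^y_{k-1},&\beta^y_k&:=-\eta A\dot t_k/\tau_1.\end{aligned}$$
By (6),
$$\begin{aligned}\operatorname{osc}\beta^x_k&\le4h^2|d^y_{k-1}|=O(\min\{h^2,h\omega_2\}),\\\operatorname{osc}\beta^y_k&\le4h^2|d^x_k|=O(\min\{h^2,h\omega_1\}).\end{aligned}\tag{12}$$
In particular $\operatorname{osc}(\delta^x_k-\delta^x_{k-1})=O(h\omega_2)$.

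With $v=\log t_k$, Taylor's theorem and Lemma 2.1(c) give
$$\begin{aligned}\dot t_k+\dot t_{k-1}&=S(v+\delta^x_k)-S(v-\delta^x_{k-1})\\&=C_{t_k}(\delta^x_k+\delta^x_{k-1})+\tfrac12S''(v)\big[\delta^x_k-\delta^x_{k-1},\,\delta^x_k+\delta^x_{k-1}\big]+O(\omega_2^3).\end{aligned}$$
Thus $C_{t_k}(\delta^x_k+\delta^x_{k-1})$ differs from $\dot t_k+\dot t_{k-1}$ by a zero-sum vector of size $O(h\omega_2^2+\omega_2^3)$. By (12), pairing this vector with $\tau_2\beta^x_k$ costs
$$O\big(\tau_2[h\omega_2\cdot h\omega_2^2+h^2\cdot\omega_2^3]\big)=O(h^4M\omega).$$
The term $-\eta\delta^x_{k-1}$ contributes $O(\eta\tau_2\omega_2^2)=O(\eta h^2M)$ to $I^x_k$. The same estimates apply to $I^y_k$, with $\tau_1,\omega_1$ in place of $\tau_2,\omega_2$. Therefore
$$\begin{aligned}I^x_k&=\eta\,\dot s_{k-1}^\top A(\dot t_k+\dot t_{k-1})+O(h^4M\omega+\eta h^2M),\\I^y_k&=-\eta\,(\dot s_k+\dot s_{k-1})^\top A\dot t_k+O(h^4M\omega+\eta h^2M).\end{aligned}$$

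The two main terms add up to $J_{k-1}-J_k$, where $J_k=\eta\,\dot s_k^\top A\dot t_k$. By (6), $J_k=O(h^3M)$. Hence they telescope, and (11) is $O(Nh^4M\omega+\Gamma)$. Together with (10), this proves (5). ∎

For $E>0$, define
$$\bar\eta(E)=\min\Big\{\kappa^{-1/2},\ \max\big\{\kappa^{-5/8}E^{-1/8},\ E/\kappa\big\}\Big\}.$$
Its minimum is $\kappa^{-2/3}$, attained at $E=\kappa^{1/3}$.

**Theorem 3.2 (Two-Thirds Rate and Annealing).** *There is an absolute constant $c\in(0,1]$ such that the following hold for every $\kappa\ge1$, every game with coupling at most $\kappa$, and every starting point.*

(a) ***Constant Damping.*** *Suppose*
$$a=b=\eta\le c\,\kappa^{-5/8}\min\{R,\kappa^{1/3}\}^{-1/8}.$$
*This holds in particular when $\eta\le c\kappa^{-2/3}$. Then iteration (2) satisfies*
$$G_k\le3\cdot2^{-\eta k/5}\,G_0\qquad(k\ge0).\tag{13}$$

(b) ***Annealed Damping.*** *Let $G_0\le B$ and $0<\varepsilon<B$. In phase $j=0,1,\dots$, run (2) for $\lceil4/\eta_j\rceil$ rounds with $a=b=\eta_j:=c\,\bar\eta(2^{-j}B/\tau_-)$. After $\lceil\log_2(B/\varepsilon)\rceil$ phases the gap is at most $\varepsilon$. The total number of rounds is*
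$$O\big(\kappa^{2/3}+\sqrt\kappa\,\log(B/\varepsilon)\big).\tag{14}$$

*Proof.* Take $c=\min\{1,1/(88C_0)\}$. We first prove a halving statement.

*Claim.* Suppose $G_0\le B$ and $\min\{B,\tau_+\}\le M\le B$. Put $E=M/\tau_-$, and let $\eta\le c\,\bar\eta(E)$ and $N=\lceil4/\eta\rceil$. Then $G_k\le\frac98B$ for all $k\le N$, and $G_N\le\frac12B$.

We have $h\le c$ and $N\eta\le5$. Since $\omega=h\sqrt E$,
$$\eta^{-1}h^4\min\{\omega,\omega^{-2}\}=\min\{\eta^4\kappa^{5/2}E^{1/2},\ \eta\kappa/E\}\le c.$$
Whenever $G_k\le2B$, the hypotheses of Lemma 3.1 hold at time $k$. This follows from (3) and the fact that total variation is at most $1$.

Let $0\le j<l\le N$, and suppose $G_k\le2B$ for $j\le k<l$. Applying Lemma 3.1 from time $j$ gives
$$G_l+\eta\sum_{j\le k<l}G_k\le G_j+11cC_0B\le G_j+\tfrac18B.\tag{15}$$
Induction on $l$, with $j=0$, yields $G_l\le\frac98B$ for all $l\le N$. It also yields $\eta\sum_{k<N}G_k\le\frac98B$. As $N\eta\ge4$, some $j<N$ has $G_j\le\frac9{32}B$. Applying (15) from that $j$ gives $G_N\le\frac{13}{32}B$. The claim follows.

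**(a)** If $G_0=0$, the orbit is constant. Otherwise apply the claim successively with $B=2^{-j}G_0$ and $M=\min\{B,\tau_+\}$. Then $E\le R$. Considering $E\le\kappa^{1/3}$ and $E>\kappa^{1/3}$ separately shows that
$$\bar\eta(E)\ge\kappa^{-5/8}\min\{R,\kappa^{1/3}\}^{-1/8}.$$
So the same $\eta$ is admissible at every stage, and $G_k\le\frac98\,2^{-\lfloor k/N\rfloor}G_0$. Since $N\le5/\eta$, this implies (13).

**(b)** In phase $j$, apply the claim with both $B$ and $M$ replaced by $2^{-j}B$. Each phase halves the bound on the gap. Put $z_j=2^{-j}B/(\tau_-\kappa^{1/3})$. The length of phase $j$ is at most
$$\frac5{\eta_j}\le\frac5c\Big(\sqrt\kappa+\kappa^{2/3}\min\{z_j^{1/8},z_j^{-1}\}\Big).$$
The $z_j$ form a geometric sequence of ratio $\frac12$, so $\sum_j\min\{z_j^{1/8},z_j^{-1}\}=O(1)$. This proves (14). ∎

## 4 Square-Wave Cycles and Optimality of the Exponent

We now allow the two players different constant damping factors.

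**Theorem 4.1 (Cycles and Optimality).** *Let $\kappa\ge1$.*

(a) ***Cycles in Matching Pennies.*** *Let $\tau_1\tau_2=1/\kappa$, and let $a,b\in(0,1]$ satisfy*
$$ab\kappa\ge512\sqrt{a+b},\qquad b\ge64\tau_1.\tag{16}$$
*Then (2) has a nonconstant periodic orbit on matching pennies.*

(b) ***One Game for All Damping Factors.*** *For every $R\ge\kappa^{1/3}$, there is a $3\times3$ game with coupling $\kappa$ and temperature ratio $R$ with the following property. For every $a,b\in(0,1]$, some starting point gives*
$$\limsup_{k\to\infty}G_k^{1/k}\ge1-162\,\kappa^{-2/3}.\tag{17}$$

*Proof.* **(a)** Put
$$H=ab\kappa,\qquad u_k=\zeta_k/\tau_1,\qquad X_k=-\xi_{k+1}/a,\qquad\chi(X)=\frac{\tau_2}a\tanh\frac{aX}{\tau_2}.$$
Iteration (2) becomes
$$X_k=(1-a)X_{k-1}+\tanh u_k,\qquad u_{k+1}=(1-b)u_k-H\chi(X_k).\tag{18}$$
The function $\chi$ is odd, bounded and 1-Lipschitz, with $\chi'(0)=1$. By concavity, $\chi(X)\ge\frac34X$ for $0\le X\le\tau_2/a$.

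Every periodic real solution of (18) corresponds to valid mixed strategies. Indeed, $\max|\xi_k|\le(1-a)\max|\xi_k|+a$, and similarly for $\zeta_k$. So it suffices to find a nonconstant periodic solution.

Let
$$K_*=\min\Big\{\frac1{4\sqrt{a+b}},\ \frac{2\tau_2}a\Big\}.$$
By (16), $HK_*\ge128$.

*Case $K_*<1$.* Then $H>128$. Consider the equation
$$(2-b)U=H\chi\Big(\frac{\tanh U}{2-a}\Big).$$
Its right side is bounded and has slope $H/(2-a)>2-b$ at zero, so there is a root $U>0$. The sequences $u_k=(-1)^kU$ and $X_k=(-1)^k\tanh U/(2-a)$ solve (18).

*Case $K_*\ge1$.* Let $K=\lfloor K_*\rfloor$. Then
$$(a+b)K^2\le\tfrac1{16},\qquad K/2\le\tau_2/a,\qquad HK\ge64.\tag{19}$$
We work in the $K$-dimensional space of sequences with $w_{k+K}=-w_k$, and write $\|w\|_1=\sum_{k=1}^K|w_k|$. For $0\le\alpha<1$, define
$$(L_\alpha w)_k=\frac1{1+(1-\alpha)^K}\sum_{j=0}^{K-1}(1-\alpha)^jw_{k-j}.$$
The sequence $z=L_\alpha w$ lies in the same space and solves $z_k=(1-\alpha)z_{k-1}+w_k$. Each coefficient lies in $[0,1]$ and differs from $\frac12$ by at most $\alpha K/2$. Therefore
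$$\|L_\alpha w\|_\infty\le\|w\|_1,\qquad\|L_0w\|_\infty\le\tfrac12\|w\|_1,\qquad\|(L_\alpha-L_0)w\|_\infty\le\tfrac12\alpha K\|w\|_1.\tag{20}$$

Define $u[w]_{k+1}=-H\big(L_b\,\chi(L_aw)\big)_k$, where $\chi$ acts termwise. A fixed point of $w\mapsto\tanh u[w]$ gives a solution of (18), with $X=L_aw$. We look for one near the square wave $\sigma$ given by $\sigma_1=\dots=\sigma_K=1$.

First consider the undamped profile $P_{k+1}=-\big(L_0\,\chi(L_0\sigma)\big)_k$. For $0\le k\le K$ we have $(L_0\sigma)_k=k-K/2$, and hence
$$P_{k+1}-P_k=\chi(K/2-k).$$
Since $\chi$ is odd, $P_k=P_{K+1-k}$ for $1\le k\le K$. Thus $P_0=-P_K=-P_1$, which gives $P_1=\frac12\chi(K/2)$. For $1\le k\le(K+1)/2$, we deduce from (19) that
$$P_k=\tfrac12\chi(K/2)+\sum_{j=1}^{k-1}\chi(K/2-j)\ge\frac34\Big[\frac K4+\frac{(k-1)(K-k)}2\Big]\ge\frac3{32}Kk.$$
With $m_k=\min\{k,K+1-k\}$, symmetry gives $P_k\ge\frac3{32}Km_k$ for all $1\le k\le K$.

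Now consider the compact convex set
$$\mathcal W=\{w:\ \|w\|_\infty\le1,\ \|w-\sigma\|_1\le\tfrac18\}.$$
For $w\in\mathcal W$, the bounds (20) give
$$\|\chi(L_aw)\|_1\le K^2,\qquad\|L_aw-L_0\sigma\|_\infty\le\tfrac12aK^2+\tfrac1{16}.$$
Consequently, by (19),
$$\|u[w]/H-P\|_\infty\le\tfrac12bK^3+\tfrac K2\big(\tfrac12aK^2+\tfrac1{16}\big)\le\frac K{16}.$$
So $u[w]_k\ge HKm_k/32\ge2m_k$ for $1\le k\le K$. Using $1-\tanh u\le2e^{-2u}$,
$$\|\tanh u[w]-\sigma\|_1\le4\sum_{j\ge1}e^{-4j}=\frac4{e^4-1}<\frac18.$$
Thus $w\mapsto\tanh u[w]$ maps $\mathcal W$ continuously into itself. Brouwer's theorem gives a fixed point. The resulting $u_k$ is positive for $K$ rounds and negative for the next $K$, so the orbit has period $2K$.

**(b)** Take $\tau_1=(\kappa R)^{-1/2}$ and $\tau_2=R\tau_1$, and set
$$A=\begin{pmatrix}1&1&-1\\1&1&-1\\-1&-1&1\end{pmatrix},\qquad p=q=\big(\tfrac14,\tfrac14,\tfrac12\big).$$
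This is matching pennies with each player's first action duplicated. Its coupling is $\kappa$, and $\tau_1\le\kappa^{-2/3}$.

Suppose $\min\{a,b\}\ge81\kappa^{-2/3}$. Then $b\ge64\tau_1$, and
$$(ab\kappa)^2\ge\max\{a,b\}\min\{a,b\}^3\kappa^2\ge\tfrac12\,81^3(a+b)\ge512^2(a+b).$$
Part (a) supplies a cycle. It lifts to the $3\times3$ game by splitting mass equally between the duplicates. Along this cycle $G_k$ is positive and periodic, so the left side of (17) equals $1$.

Suppose instead that $a<81\kappa^{-2/3}$, and start from $x_0=(1,0,0)$. The first two coordinates of $T_1(y)$ always agree, so $x_{k,1}-x_{k,2}=(1-a)^k$. Hence $|T_1(y_k)-x_k|\ge\frac12(1-a)^k$, and (3) gives
$$G_k\ge\tfrac12\tau_1(1-a)^{2k}.$$
Since $(1-a)^2\ge1-2a$, this proves (17). The case $b<81\kappa^{-2/3}$ is the same, with $y_0=(1,0,0)$. ∎

## 5 Comparison of Rates

Table 1 collects the bounds for $\kappa\ge1$. A rate $\rho$ means $G_k=O(\rho^kG_0)$, uniformly over games with coupling at most $\kappa$. Every entry is proved analytically.

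**Table 1.** Global rates of damped logit best response with constant damping.

| Updates | Temperature ratio | Rate | Optimality |
|---|---|---|---|
| Simultaneous [1] | any | $1-1/(4\kappa)$ | not optimal |
| Simultaneous, Theorem 2.2 | any | $\kappa/(1+\kappa)$ | exact one-step factor for a common $\eta$ |
| Alternating, Theorems 3.2 and 4.1 | $R\ge\kappa^{1/3}$ | $1-\Theta(\kappa^{-2/3})$ | optimal order over all $(a,b)$ |
| Alternating, Theorem 3.2 | $R<\kappa^{1/3}$ | $1-\Omega\big(\kappa^{-2/3}(\kappa^{1/3}/R)^{1/8}\big)$ | not claimed |

The last two rows locate the transition. The best constant damping needs order $\kappa^{2/3}$ rounds per halving when $R\ge\kappa^{1/3}$, and $o(\kappa^{2/3})$ rounds when $R=o(\kappa^{1/3})$.

## 6 Discussion and Open Directions

Alternation improves the temperature-uniform halving time of [1] from order $\kappa$ to order $\kappa^{2/3}$, and constant damping cannot do better. The obstruction is nonlinear. On matching pennies with $a=b=\eta$, the linearization is stable whenever $\eta^2\kappa<(2-\eta)^2$. For large $\kappa$, the cycles at $\eta=81\kappa^{-2/3}$ therefore coexist with a locally stable equilibrium. Annealing confines the $\kappa^{2/3}$ cost to an additive term, and the remaining term in (14) has the same order as the guarantees for methods with lookahead.

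Two questions are not settled here.

1. **Comparable temperatures.** The lower bound (17) needs $R\ge\kappa^{1/3}$. We do not determine the optimal constant-damping rate for $R=o(\kappa^{1/3})$, which includes equal temperatures.
2. **Variable or random damping.** Theorem 4.1 concerns constant factors. It does not show that every schedule must pay the additive $\kappa^{2/3}$ in (14).
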